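\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{conj}[thm]{Conjecture}
\numberwithin{equation}{section}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{The invariant vector of the\\ Dirichlet Markov Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

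\begin{document}
\maketitle

\begin{abstract}
Consider an $n\times n$ Markov matrix with i.i.d.\ Dirichlet rows whose parameters all equal $\theta/n$. The case $\theta=n$ is the uniform distribution on Markov matrices. We compare the law of the whole invariant vector with the Dirichlet law whose parameters all equal $\theta$. When $n$ and $\theta$ tend to infinity, the total variation distance between the two laws is equivalent to $\sqrt{2/(\pi e)}\,/\theta$. When $\theta$ is fixed, the chain is sparse and a phase transition occurs. For $\theta>1$ the two laws are mutually contiguous, their likelihood ratio has an explicit limit, and the extreme entries of the invariant vector have Gumbel and Weibull limits. For $\theta\leq1/2$ the two laws are asymptotically singular. Polynomial linear statistics satisfy a central limit theorem for every fixed $\theta>0$. Contiguity for $1/2<\theta\leq1$ is left open. The main tool is a trace formula which expresses the law of the invariant vector through positive operators attached to the random walk on the semi--group of Markov matrices.
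\end{abstract}

{\footnotesize\textbf{AMS 2020 Mathematical Subject Classification:} 60B20; 15B51; 60J10; 60K37; 60F05.}

\section{Introduction}

The equilibrium of a reversible Markov chain can be read off its transition probabilities. Without reversibility, the general formula for it is a ratio of sums over spanning trees. What does the equilibrium of a typical chain look like? Chafa\"\i\ raised this question in \cite{C}, where he introduced the Dirichlet Markov Ensemble, the uniform distribution on the polytope of $n\times n$ Markov matrices. It was asked again for general i.i.d.\ weights in \cite{BCC}, and studied heuristically in \cite{H}.

The known answers concern the size of the entries. For dense chains the invariant vector is asymptotically uniform, as shown by Calvert, den Hollander and Randall \cite{CHR}; see \cite{BCC2} for generators. For random walks on sparse random digraphs, the empirical distribution of the entries converges \cite{BCS1}, and orders of magnitude of the extreme entries are obtained in \cite{CQ,CP}. In this paper we determine, for Dirichlet rows, the joint law of all the $n$ entries up to a vanishing error in total variation. We do so for dense chains and for a range of sparse ones.

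\subsubsection*{The model and a candidate law}

Let $\Lambda_n$ be the simplex of probability row vectors of $\dR^n$, and let $\cD_n(a_1,\ldots,a_n)$ be the Dirichlet law on it. Throughout, $n\geq2$, $\theta>0$, and $\bM$ is a random matrix with i.i.d.\ rows of law
$$
\cD_n(\theta/n,\ldots,\theta/n).
$$
The ensemble of \cite{C} is the case $\theta=n$. If $\theta$ is fixed, most of the mass of a row sits on a bounded number of entries. Almost surely all the entries are positive, so there is a unique $\kappa\in\Lambda_n$ with $\kappa\bM=\kappa$. We set
$$
\mu_n=\text{law of }\kappa
\qquad\text{and}\qquad
\nu_n=\cD_n(\theta,\ldots,\theta).
$$
The rows of $\bM^t$ tend to $\kappa$. If the factors are instead \emph{independent} copies of $\bM$, then the rows of the product have limit law $\nu_n$, by a theorem of Chamayou and Letac \cite{CL}. The two laws are different. For $n=\theta=2$, the first coordinate has density $1/(2\max(x,1-x)^2)$ under $\mu_n$ and $6x(1-x)$ under $\nu_n$. We ask whether any test can tell them apart when $n$ is large. Write $\dtv(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

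\subsubsection*{Dense chains}

\begin{thm}[Dirichlet law of the invariant vector]\label{th:dense}
There is an absolute constant $C$ such that for all $n\geq2$ and $\theta\geq3$,
$$
\dtv(\mu_n,\nu_n)\leq\theta^{-1}+C\theta^{-3/2}.
$$
If $n\to\infty$ and $\theta\to\infty$, at any relative speed, then
$$
\theta\,\dtv(\mu_n,\nu_n)\longrightarrow\sqrt{\frac{2}{\pi e}}.
$$
\end{thm}

In particular, the invariant vector of a uniform Markov matrix can be coupled with a vector of law $\cD_n(n,\ldots,n)$ so that the two are \emph{equal} outside an event of probability $(0.483\ldots+o(1))/n$, and no coupling does better.

\subsubsection*{Sparse chains}

Now fix $\theta$. Let $\ell_0,\ell_1,\ldots$ be the orthonormal (Laguerre) polynomials of the Gamma law with density $x^{\theta-1}e^{-x}/\Gamma(\theta)$. For $p\in\Lambda_n$ and $k\geq2$ define
$$
Y_k(p)=\frac{1}{\sqrt n}\sum_{i=1}^n\ell_k(n\theta p_i),\qquad
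\rho_k=\frac{\theta\,(k-1)!}{(\theta)_k},\qquad
\sigma_k^2=\frac{1+\rho_k}{1-\rho_k},
$$
where $(\theta)_k=\theta(\theta+1)\cdots(\theta+k-1)$. Note that $\rho_k\sim\Gamma(\theta+1)k^{-\theta}$. Let $\xi=(\xi_k)_{k\geq2}$ be i.i.d.\ standard Gaussian variables. Under $\nu_n$, the sequence $Y=(Y_k)_{k\geq2}$ tends in law to $\xi$ (lemma \ref{le:nu}). The invariant vector fluctuates more.

\begin{thm}[Linear statistics]\label{th:clt}
For every fixed $\theta>0$ and $d\geq2$, as $n\to\infty$,
$$
(Y_2(\kappa),\ldots,Y_d(\kappa))\overset{\mathrm d}{\longrightarrow}(\sigma_2\xi_2,\ldots,\sigma_d\xi_d).
$$
\end{thm}

The likelihood ratio of these two Gaussian limits is
$$
\cL_d(y)=\prod_{k=2}^d\frac1{\sigma_k}\exp\Big(\frac{\rho_k}{1+\rho_k}\,y_k^2\Big).
$$
If $\sum_k\rho_k^2<\infty$, that is if $\theta>1/2$, Kakutani's theorem shows that $\cL_d(\xi)$ converges in $L^1$ to a positive variable $\cL_\infty$ of mean one. Our main result says that for $\theta>1$ the statistics $Y_k$ account for the entire difference between $\mu_n$ and $\nu_n$.

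\begin{thm}[Contiguity and singularity]\label{th:sparse}
Let $\theta$ be fixed.
\begin{enumerate}
\item If $\theta>1$, then $\mu_n$ has a density $L_n$ with respect to $\nu_n$, and for every $\eps>0$,
$$
\lim_{d\to\infty}\limsup_{n\to\infty}\nu_n\big(|L_n-\cL_d(Y)|>\eps\big)=0.
$$
Consequently $\mu_n(A_n)\to0$ if and only if $\nu_n(A_n)\to0$, for any Borel sets $A_n$, and
$$
\dtv(\mu_n,\nu_n)\longrightarrow\tfrac12\dE|\cL_\infty-1|\in(0,1).
$$
\item If $0<\theta\leq1/2$, then $\dtv(\mu_n,\nu_n)\to1$.
\end{enumerate}
\end{thm}

Such a statement gives access to features of $\kappa$ which the empirical distribution does not see. Here is an example.

\begin{cor}[Most and least visited states]\label{co:ext}
Fix $\theta>1$, and set $a_n=\log n+(\theta-1)\log\log n-\log\Gamma(\theta)$ and $b_n=(\Gamma(\theta+1)/n)^{1/\theta}$. For all $x\in\dR$ and $y>0$,
$$
\dP\Big(n\theta\max_i\kappa_i\leq a_n+x,\quad n\theta\min_i\kappa_i>b_ny\Big)
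\longrightarrow\exp(-e^{-x}-y^\theta).
$$
\end{cor}

We do not settle contiguity for $1/2<\theta\leq1$. Our proof needs the uniform integrability of an inverse determinant, and nearly absorbing states obstruct this when $\theta\leq1$. Theorem \ref{th:clt} suggests the following.

\begin{conj}[Critical value]
The first part of theorem \ref{th:sparse} holds for every $\theta>1/2$.
\end{conj}

\subsubsection*{Method and related work}

The vector $\kappa$ is the fixed point of the random affine map $p\mapsto p\bM$. In section \ref{se:trace} we write its density as an alternating sum of diagonals of averaged transfer operators, in the manner of Atiyah and Bott \cite{AB} and Ruelle \cite{R}. The point is that for Dirichlet rows all these operators are positive semi--definite and preserve the degree of polynomials. The $L^1$ norm of the high degree part of the density is therefore bounded by traces, and these are controlled by a single determinant, studied in section \ref{se:neg}. The theorems are proved in sections \ref{se:dense}, \ref{se:clt} and \ref{se:sparse}.

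Several ingredients have earlier counterparts. Positivity through conditional independence and polynomial eigenfunctions are familiar for Gibbs samplers \cite{LWK,DKS}. The second moment of the characteristic polynomial is used as in \cite{BCG}, and paths are counted by collisions as in \cite{BS,BCS1}. An exact integral formula for the edge occupation of a Dirichlet chain on a fixed graph is due to Sabot \cite{S1}. Apart from classical facts, we use two results without proof: the time reversal of Dirichlet environments \cite{S2,ST}, and the mixing time of sparse chains with exchangeable rows \cite{BCS2}. Both are stated where they are needed.

\section{Structure of the law of the invariant vector}\label{se:trace}

Let $\one$ be the column vector of ones and $u=\one^\top/n$. The matrix $\bM$ acts on $V=\dR^n/\dR\one$, with eigenvalues $\lambda_2,\ldots,\lambda_n$ in the open unit disc. We write $e_k$, $h_k$ and $s_\beta$ for the elementary, complete and Schur symmetric functions of $\lambda_2,\ldots,\lambda_n$, where $\beta$ is a partition. Thus $e_1=\tr\bM-1$ and $e_j=s_{(1^j)}$. For $0\leq z\leq1$ set
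$$
\Delta_z=\prod_{i=2}^n(1-z\lambda_i)=\sum_{j\geq0}(-z)^je_j>0,
\qquad\text{so that}\qquad
\frac1{\Delta_z}=\sum_{k\geq0}z^kh_k.
$$
We write $\Delta=\Delta(\bM)=\Delta_1$. Since $|1-z\lambda_i|\geq z|1-\lambda_i|$, we have $\Delta_z\geq z^{n-1}\Delta$. The adjugate of $\bI-\bM$ is $\Delta\one\kappa$. Together with the matrix--tree theorem, this gives
\begin{equation}\label{eq:tree}
\Delta\kappa_i=\det(\bI-\bM)_{\{i\}^c}
\qquad\text{and}\qquad
\Delta=\sum_{\mathcal T}\prod_{(i,j)\in\mathcal T}\bM_{ij}.
\end{equation}
Here the subscript denotes a principal submatrix, and $\mathcal T$ runs over the rooted spanning trees, oriented towards their root.

\begin{lem}[Coefficients]\label{le:ej}
For $j\geq1$ we have $\dE e_j=0$ and $\dE e_j^2\leq(1+\theta)^{-j}$. Moreover
$$
\dE e_1^2=\bar\rho:=\frac{n-1}{n(1+\theta)}.
$$
\end{lem}

\begin{proof}
The matrix $\bM-\one u$ has eigenvalues $0,\lambda_2,\ldots,\lambda_n$. Its rows are independent and centered, with covariance $c\Pi$, where $c=1/(n(1+\theta))$ and $\Pi=\bI-\one u$. As $e_j$ is affine in each row, its first two moments do not change if we replace this matrix by $\mathbf G\Pi$, where $\mathbf G$ has i.i.d.\ centered Gaussian entries of variance $c$. Up to one zero, the spectrum of $\mathbf G\Pi$ is that of the compression of $\mathbf G$ to $\one^\perp$, an i.i.d.\ Gaussian matrix of size $n-1$. Its principal minors are centered and orthogonal, so $\dE e_j^2=\binom{n-1}{j}j!\,c^j$.
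\end{proof}

\subsubsection*{Positivity}

For $p$ in the interior of $\Lambda_n$, the covariance under $p$ is a scalar product on $V$. It induces a scalar product $\langle\cdot,\cdot\rangle_p$ on each $V^{\otimes m}$. For a partition $\beta$ of $m\geq0$, let $V_\beta\subset V^{\otimes m}$ be the image of the Young symmetrizer. It is stable by $\bM^{\otimes m}$, whose trace on $V_\beta$ is $s_\beta$. Let $\cH_\beta$ be the Hilbert space of maps $f:\Lambda_n\to V_\beta$ with $\|f\|^2=\int|f(p)|_p^2\,d\nu_n(p)<\infty$, and define
$$
K_\beta f(p)=\dE\big[\bM^{\otimes m}f(p\bM)\big].
$$
For the empty partition, $K=K_\varnothing$ is the Markov operator of the chain $p\to p\bM$ driven by independent copies of $\bM$.

\begin{lem}[Positivity]\label{le:pos}
The law $\nu_n$ is invariant for $K$, and each $K_\beta$ is a self--adjoint positive semi--definite contraction of $\cH_\beta$.
\end{lem}

\begin{proof}
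Let $Z=(Z_{ij})$ have law $\cD_{n^2}(\theta/n,\ldots,\theta/n)$, with row sums $P$ and column sums $Q$. Both have law $\nu_n$. We may take $\bM_{ij}=Z_{ij}/P_i$. Then $\bM$ is independent of $P$ and $Q=P\bM$, which gives the invariance.

Represent $f(p)$ by the corresponding tensor of $(p^\perp)^{\otimes m}$, where $p^\perp=\{v\in\dR^n:pv=0\}$. Since $\bM$ maps $(p\bM)^\perp$ into $p^\perp$,
$$
\langle g,K_\beta f\rangle=\dE\sum_{\mathbf i,\mathbf j}Z_{i_1j_1}\cdots Z_{i_mj_m}\,g_{\mathbf i}(P)f_{\mathbf j}(Q).
$$
The Cauchy--Schwarz inequality gives $\|K_\beta\|\leq1$. By the stick--breaking construction \cite{Se}, we can write $Z=\sum_{a\geq1}w_a\delta_{(I_a,J_a)}$, where all the $I_a$ and $J_a$ are i.i.d.\ uniform on $\{1,\ldots,n\}$ and independent of the weights $w$. Now $P$ is a function of $(w,I)$, and $Q$ is the same function of $(w,J)$. Hence
$$
\langle g,K_\beta f\rangle=\dE\sum_{a_1,\ldots,a_m}w_{a_1}\cdots w_{a_m}\,
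\dE\big[g_{I_{a_1}\ldots I_{a_m}}(P)\,\big|\,w\big]\,
\dE\big[f_{I_{a_1}\ldots I_{a_m}}(P)\,\big|\,w\big].
$$
This expression is symmetric in $f$ and $g$, and non--negative when $f=g$.
\end{proof}

The polynomial maps of degree at most $k$ form a subspace stable by $K_\beta$. Let $\cH_{\beta,k}$ be the orthogonal complement in it of the maps of degree less than $k$. By self--adjointness $\cH_{\beta,k}$ is stable too, and $\cH_\beta$ is the orthogonal sum of these spaces. Choose an orthonormal eigenbasis $(f_a)$ adapted to this sum, with eigenvalues $\gamma_a\geq0$, and set
$$
q_{\beta,k}(p)=\sum_{a:f_a\in\cH_{\beta,k}}\gamma_a|f_a(p)|_p^2.
$$
This is a non--negative polynomial of degree at most $2k+2m$. It does not depend on the basis, and it is symmetric in $p$ because $K_\beta$ commutes with the permutations of the states.

The affine functions $p\mapsto pv$, modulo constants, form a copy of $V$. Thus, modulo lower degrees, $K_\beta$ acts on $\cH_{\beta,k}$ as the mean of the action of $\bM$ on $\mathrm{Sym}^kV\otimes V_\beta$. Taking traces,
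\begin{equation}\label{eq:mass}
\int q_{\beta,k}\,d\nu_n=\dE[s_\beta h_k]\geq0.
\end{equation}
The case $k=0$ shows that every non--negative combination of Schur functions has non--negative mean.

\subsubsection*{The trace formula}

\begin{thm}[Trace formula]\label{th:trace}
Assume that $\dE\Delta^{-1}<\infty$. For every partition $\beta$ and every bounded measurable $\varphi$,
$$
\dE\Big[\varphi(\kappa)\,\frac{s_\beta}{\Delta}\Big]=\sum_{k\geq0}\int\varphi\,q_{\beta,k}\,d\nu_n.
$$
In particular, $\mu_n$ has density
\begin{equation}\label{eq:density}
L_n=\sum_{j=0}^{n-1}(-1)^j\sum_{k\geq0}q_{(1^j),k}
\end{equation}
with respect to $\nu_n$, the series being convergent in $L^1(\nu_n)$.
\end{thm}

\begin{proof}
For $z<1$ we have $\sum_kz^k\dE[s_\beta h_k]=\dE[s_\beta/\Delta_z]$. This stays bounded as $z\to1$, because $s_\beta$ is bounded for fixed $n$ and $\Delta_z\geq z^{n-1}\Delta$. Thus $\sum_a\gamma_a<\infty$.

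Let $(v_b)$ be a basis of $V_\beta$, with dual basis $(v^b(p))$ for $\langle\cdot,\cdot\rangle_p$. Let $\varphi,\psi$ be continuous with compact support in the interior of $\Lambda_n$. Expand $\sum_b\langle\varphi v^b,K_\beta(\psi v_b)\rangle$ in the eigenbasis. We get
$$
\int\dE[s_\beta F(p,p\bM)]\,d\nu_n(p)
=\sum_a\gamma_a\iint F(p,p')\,\langle f_a(p),f_a(p')\rangle_{p'}\,d\nu_n(p)\,d\nu_n(p')
$$
for $F=\varphi\otimes\psi$. By uniform approximation this holds for every continuous $F$ with compact support in the interior of $\Lambda_n^2$.

Let $(\eta_\delta)$ be a continuous approximate identity on the hyperplane $\{y:y\one=0\}$, with $\eta_\delta$ supported in the ball of radius $\delta$. Let $\varrho$ be the Lebesgue density of $\nu_n$, and take
$$
F(p,p')=\varphi(p)\eta_\delta(p-p')/\varrho(p).
$$
The left side becomes $\dE[s_\beta\int\varphi(p)\eta_\delta(p-p\bM)\,dp]$. The affine map $p\mapsto p-p\bM$ has Jacobian $\Delta$ and sends $\kappa$ to $0$. The inner integral is thus bounded by $\|\varphi\|_\infty/\Delta$ and tends to $\varphi(\kappa)/\Delta$ as $\delta\to0$.

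On a neighborhood of the support of $\varphi$, the density $\varrho$ is bounded above and below, and the norms $|\cdot|_p$ are uniformly equivalent. So the double integrals on the right side are bounded uniformly in $a$ and small $\delta$, and they tend to $\int\varphi|f_a|_p^2\,d\nu_n$. Dominated convergence gives the formula for our $\varphi$. Both sides define finite measures carried by the interior of $\Lambda_n$, so it holds for all bounded $\varphi$. Finally, \eqref{eq:density} follows from $\sum_j(-1)^je_j=\Delta$.
\end{proof}

\section{Negative moments of the determinant}\label{se:neg}

\begin{thm}[Dimension free bound]\label{th:neg}
If $\theta_0>1$ and $0<r<\theta_0$, then $\dE\Delta^{-r}$ is bounded uniformly over $n\geq2$ and $\theta\geq\theta_0$.
\end{thm}

Fix $1\leq r<\theta_0$, and $\delta\in(0,1/4]$ such that $(1-\delta)\theta_0>r$. It suffices to bound the moments of each order $r'<r$. In this section $\theta\geq\theta_0$, and constants do not depend on $n$ or $\theta$. We start with three observations.

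\emph{Convex order.} Let $\omega\sim\cD_n(a)$ and let $\bH$ be a fixed $n\times N$ matrix with rows in $\Lambda_N$. Then
\begin{equation}\label{eq:cx}
\dE\Phi(\omega\bH)\leq\dE\Phi(\omega')\quad\text{for $\Phi$ convex and $\omega'\sim\cD_N(a\bH)$.}
\end{equation}
Indeed, realize $\omega$ and $\omega'$ as the row and column sums of a Dirichlet array with parameters $a_j\bH_{jl}$. Then $\dE[\omega'\,|\,\omega]=\omega\bH$.

\emph{Size biasing.} Let $\omega$ be Dirichlet with total parameter $\theta$. Let $y=\sum_jc_j\omega_j$ with $c_j\in[0,1]$ and $\dE y\leq\delta$. For every polynomial $F$ of degree at most two with non--negative coefficients,
\begin{equation}\label{eq:bias}
\dE[F(\omega)(1-y)^{-r}]\leq C\,\dE F(\omega).
\end{equation}
Indeed, biasing by a monomial of $F$ adds at most two units to the parameters. By \eqref{eq:cx}, the biased mean of $(1-y)^{-r}$ is at most the moment of order $-r$ of a $\mathrm{Beta}(a,b)$ law with $a\geq(1-\delta)\theta$ and $a+b\leq\theta+2$. This moment equals $\Gamma(a-r)\Gamma(a+b)/(\Gamma(a)\Gamma(a+b-r))$, which is bounded.

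\emph{Watched chains.} For a non--empty set $U$ of states, let $\bH_{jl}$ be the probability that the chain started at $j$ first visits $U$, at a time $\geq0$, in the state $l$. The matrix $\bH$ depends only on the rows outside $U$. The chain watched on $U$ has a transition matrix $\bM^U$ with rows $\bM_{i\cdot}\bH$, $i\in U$. By \eqref{eq:tree} and the Schur complement formula,
\begin{equation}\label{eq:schur}
\Delta(\bM)\,\kappa(U)=\det(\bI-\bM)_{U^c}\ \Delta(\bM^U).
\end{equation}

\begin{lem}[Polynomial bound]\label{le:crude}
Let $\mathbf N$ be an $N\times N$ matrix with i.i.d.\ rows of law $\cD_N(\theta g)$, where $g\in\Lambda_N$ has positive entries. Then $\dE\Delta(\mathbf N)^{-r}\leq CN^C$, uniformly in $g$.
\end{lem}

\begin{proof}
Let $A_N$ be the supremum of this moment over $g$ and $\theta\geq\theta_0$. We first check that $A_N<\infty$. At the matrix $\one g$, which acts as zero on the quotient by constants, $\Delta$ equals $1$. Its derivative when mass is moved from the entry $(i,i)$ to an entry $(i,j)$ also equals $1$. By \eqref{eq:tree}, the weights $\prod_{(i,j)\in\mathcal T}g_j$ therefore define a random tree which contains $(i,j)$ with probability $g_j$, for $i\neq j$. The inequality of arithmetic and geometric means gives
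$$
\Delta(\mathbf N)\geq\prod_{i\neq j}(\mathbf N_{ij}/g_j)^{g_j}\geq\prod_{i,j}\mathbf N_{ij}^{g_j}.
$$
Using $(\log\Gamma)'(x)\leq\log x\leq(\log\Gamma)'(1+x)$, we have for each row
$$
\dE\prod_j\mathbf N_{ij}^{-rg_j}
=\frac{\Gamma(\theta)}{\Gamma(\theta-r)}\prod_j\frac{\Gamma((\theta-r)g_j)}{\Gamma(\theta g_j)}
\leq\Big(\frac{\theta}{\theta-r}\Big)^{N+r}N^r.
$$
Thus $A_N<\infty$.

Now let $N\geq1/\delta$, choose $m$ with $g_m\leq1/N$, and put $U=\{m\}^c$. By \eqref{eq:schur}, $\Delta(\mathbf N)\geq(1-\mathbf N_{mm})\Delta(\mathbf N^U)$. The function $\Delta^{-r}$ is convex in each row, since $\Delta$ is affine in each row. Given row $m$, we apply \eqref{eq:cx} to the rows of $\mathbf N^U$ one at a time, and find that the conditional mean of $\Delta(\mathbf N^U)^{-r}$ is at most $A_{N-1}$. From $(1-y)^{-r}\leq1+ry(1-y)^{-r}$ and \eqref{eq:bias} we get $A_N\leq(1+C/N)A_{N-1}$. The lemma follows.
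\end{proof}

To remove the factor $N^C$, we use that the entrance laws in $U$ spread out as states are eliminated.

\begin{proof}[Proof of theorem \ref{th:neg}]
Remove the states in a uniformly random order, independent of $\bM$, and let $U_N$ be the set of the last $N$ states. Let $\cF_N$ be generated by $U_n,\ldots,U_N$ and the rows outside $U_N$. With $\bH$ the entrance matrix of $U_N$, define the $\cF_N$--measurable quantities
$$
g^N=u\bH,\qquad
B_N=\frac1n\sum_{j,l}\bH_{jl}^2\in[0,1],\qquad
W_N=\frac nN\det(\bI-\bM)_{U_N^c}.
$$
Let $\tau$ be the largest $N$ such that $\max_lg^N_l>\min(\delta,N^{-1/2})$. It is a stopping time as $N$ decreases, and $\tau\geq1$.

\emph{Step 1: all the moments of $\tau$ are bounded.} We use the time reversal lemma of \cite{S2,ST}. Take a finite strongly connected digraph with positive edge weights, such that the incoming and outgoing weights agree at each vertex. Consider the chain with independent Dirichlet rows having these weights as parameters. The lemma states that its time reversal has independent Dirichlet rows, with the same weights on the reversed edges.

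Condition on $U_N$ and add a vertex $\partial$. Give weight $\theta/n$ to the edges $(i,j)$ with $i\notin U_N$, weight $\theta$ to the edges $(l,\partial)$ with $l\in U_N$, and weight $N\theta/n$ to the edges $(\partial,j)$, $1\leq j\leq n$. These weights are balanced. If $\omega$ is the row of $\partial$, then the reversed row of $\partial$ is $\omega\bH$, which therefore has law $\cD_N(\theta,\ldots,\theta)$. Since $g^N=\dE[\omega\bH\,|\,\bH]$, for every integer $q\geq1$,
$$
\dE(g^N_l)^q\leq\frac{(\theta)_q}{(N\theta)_q}\leq\frac{q!}{N^q}.
$$
Hence $\dP(\tau=N)\leq q!\,N^{1-q/2}$ for $N\geq\delta^{-2}$.

\emph{Step 2: $\dE W_\tau^{-r}\leq C$.} We work conditionally on $\cF_N$, on the event $\{\tau<N\}$, and write $g=g^N$. Put $b_{ml}=\frac1n\sum_j\bH_{jm}\bH_{jl}$, so that $\sum_lb_{ml}=g_m$ and $g_m^2\leq b_{mm}\leq g_m$. Condition also on the next removed state $m$. Set
$$
x=\bM_{m\cdot}\bH,\qquad y=x_m,\qquad \bar x_l=\frac{x_l}{1-y}\quad(l\in U_{N-1}).
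$$
The new entrance matrix has entries $\bH_{jl}+\bH_{jm}\bar x_l$. Consequently
$$
\frac{W_{N-1}}{W_N}=\frac{N(1-y)}{N-1},\qquad
D:=B_{N-1}-B_N=-b_{mm}(1-|\bar x|^2)+2\sum_{l\neq m}b_{ml}\bar x_l,
$$
and $|D|\leq2g_m$.

We have $\dE y=g_m$ and $\dE y^2=(b_{mm}+\theta g_m^2)/(1+\theta)\leq b_{mm}$. The inequality $(1-y)^{-r}\leq1+ry+Cy^2(1-y)^{-r}$ and \eqref{eq:bias} give
$$
\dE(1-y)^{-r}\leq1+rg_m+C_0b_{mm}.
$$
Also $\dE\bar x_l\leq Cg_l$ by \eqref{eq:bias}. Summing over distinct $l,l'\in U_{N-1}$,
$$
\dE(1-|\bar x|^2)\geq\sum\dE[x_lx_{l'}]\geq\frac{\theta}{1+\theta}\sum g_lg_{l'}\geq\frac{(1-\delta)(1-2\delta)}2\geq\frac16.
$$
Thus $\dE D\leq-b_{mm}/6+Cg_mN^{-1/2}$.

Let $c=6C_0$. We have $e^{cD}\leq1+cD+Cg_m^2$, and the mean of $((1-y)^{-r}-1)(e^{cD}-1)$ is at most $Cg_m^2$. The terms in $b_{mm}$ cancel, and we obtain
$$
\dE[(1-y)^{-r}e^{cD}]\leq1+rg_m+Cg_mN^{-1/2}.
$$
Now average over the uniform choice of $m\in U_N$, and use $(1-1/N)^r(1+r/N)\leq1$. On $\{\tau<N\}$ this yields
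$$
\dE\big[W_{N-1}^{-r}e^{cB_{N-1}}\,\big|\,\cF_N\big]\leq(1+CN^{-3/2})\,W_N^{-r}e^{cB_N}.
$$
Since $W_n=B_n=1$, optional stopping gives the claim.

\emph{Step 3: conclusion.} Given $\bM$, the sequence $n\kappa(U_N)/N$ is a non--negative martingale of mean one as $N$ decreases. With conditional probability at least $1/2$ it never exceeds $2$. On that event \eqref{eq:schur} gives $\Delta\geq W_\tau\Delta(\bM^{U_\tau})/2$. Given $\cF_\tau$, the rows of $\bM$ indexed by $U_\tau$ keep their original law. So for $r'<r$, by \eqref{eq:cx} and lemma \ref{le:crude},
$$
\dE\Delta^{-r'}\leq2^{1+r'}\dE\big[W_\tau^{-r'}\Delta(\bM^{U_\tau})^{-r'}\big]\leq C\,\dE\big[W_\tau^{-r'}\tau^C\big].
$$
This is bounded, by H\"older's inequality and the first two steps.
\end{proof}

In particular, the trace formula holds for all $\theta>1$.

\section{Proof of theorem \ref{th:dense}}\label{se:dense}

Let $\theta\geq3$, so that $\|\Delta^{-1}\|_2\leq C$ by theorem \ref{th:neg}. We first bound the terms of \eqref{eq:density} with $j+k\geq3$. By lemma \ref{le:ej}, those with $j\geq3$ have total mass
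$$
\sum_{j\geq3}\dE[e_j/\Delta]\leq C\theta^{-3/2}.
$$
For $j\leq2$ and $j+k\geq3$, Pieri's rule shows that $e_1^3h_{j+k-3}-e_jh_k$ is a non--negative combination of Schur functions. By \eqref{eq:mass}, these terms have total mass at most
$$
3\,\dE[e_1^3/\Delta]\leq C(\dE e_1^6)^{1/2}.
$$
Write $\bM$ as the row normalization of an array $(X_{ij})$ of i.i.d.\ Gamma variables of shape $\theta/n$. Then $e_1=\dE[\theta^{-1}\sum_iX_{ii}-1\,|\,\bM]$, and $\sum_iX_{ii}$ is Gamma of shape $\theta$. Hence $\dE e_1^6\leq C\theta^{-3}$.

Among the remaining terms, $q_{\varnothing,0}=1$. The terms $q_{\varnothing,1}$, $q_{(1),0}$ and $q_{(1,1),0}$ vanish, since they are non--negative with zero integral. Therefore
\begin{equation}\label{eq:expansion}
\big\|L_n-1-q_{\varnothing,2}+q_{(1),1}\big\|_{L^1(\nu_n)}\leq C\theta^{-3/2}.
\end{equation}
As $h_2=e_1^2-e_2$, both $q_{\varnothing,2}$ and $q_{(1),1}$ have integral $\bar\rho\leq1/\theta$. This proves the first assertion.

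Next we identify these two terms. We have $\dE[\bM\bM^\top]=\one u+\bar\rho\,\bI$. It follows that $\psi(p)=|p|^2-\int|p'|^2d\nu_n(p')$ is an eigenfunction of $K$, and that $p\mapsto p^\top\in V$ is an eigenfunction of $K_{(1)}$, both with eigenvalue $\bar\rho$. The eigenvalues in lower degrees are $0$ or $1$, so these eigenfunctions lie in $\cH_{\varnothing,2}$ and $\cH_{(1),1}$. Each exhausts the trace $\bar\rho$ of a positive operator. Thus
$$
q_{\varnothing,2}=\bar\rho\,\frac{\psi^2}{\int\psi^2d\nu_n},\qquad
q_{(1),1}=\bar\rho\,\frac{v}{\int v\,d\nu_n},\qquad
v(p)=\sum_ip_i^3-|p|^4.
$$

Let $n,\theta\to\infty$. Realize $p\sim\nu_n$ as
\begin{equation}\label{eq:gamma}
n\theta p_i=(1+\epsilon_n)G_i,\qquad 1+\epsilon_n=n\theta\Big/\sum_jG_j,
\end{equation}
where the $G_i$ are i.i.d.\ Gamma of shape $\theta$. Then $\epsilon_n=O((n\theta)^{-1/2})$ in every $L^q$. Let $\zeta_i=(G_i-\theta)/\sqrt\theta$, with empirical mean $\bar\zeta$. The moments of $\zeta_i$ tend to the standard Gaussian ones, and
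$$
\sqrt\theta\,(np_i-1)=(1+\epsilon_n)(\zeta_i-\bar\zeta).
$$
Hence $n^2\theta\psi=\sum_i(\zeta_i^2-1)+o(\sqrt n)$ in $L^2$, and
$$
n^2\theta v=\theta\sum_ip_i(np_i-1)^2-\theta\Big(\frac1n\sum_i(np_i-1)^2\Big)^2\longrightarrow1\quad\text{in $L^1$.}
$$
So $\psi/\|\psi\|_2$ is asymptotically standard Gaussian. Its square has mean one and is therefore uniformly integrable. Since $\theta\bar\rho\to1$, \eqref{eq:expansion} gives
$$
\theta\,\dtv(\mu_n,\nu_n)\longrightarrow\tfrac12\dE|\xi_2^2-1|=\sqrt{2/(\pi e)}.\eqno\square
$$

\section{Proof of theorem \ref{th:clt}}\label{se:clt}

In this section $\theta>0$ is fixed and $T=\lceil\log^3n\rceil$. We show that the variance of $Y_k(\kappa)$ arises as the sum of the time correlations of $Y_k$ along the chain with operator $K$.

\begin{lem}[Approximate eigenfunctions]\label{le:nu}
Under $\nu_n$, the vector $(Y_2,\ldots,Y_d)$ tends to $(\xi_2,\ldots,\xi_d)$ in law and in moments. Moreover $\|KY_k-\rho_kY_k\|_{L^2(\nu_n)}=O(n^{-1/2})$ for each $k\geq2$.
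\end{lem}

\begin{proof}
Use \eqref{eq:gamma}. For $k\geq2$, an integration by parts gives
$$
\dE[G_1\ell_k'(G_1)]=\dE[(G_1-\theta)\ell_k(G_1)]=0.
$$
A Taylor expansion in $\epsilon_n$ then shows that, in every $L^q$,
\begin{equation}\label{eq:iid}
Y_k=n^{-1/2}\sum_i\ell_k(G_i)+O(n^{-1/2}).
\end{equation}
This proves the first claim.

Put $x_i=n\theta p_i$ and $m_j=\frac1n\sum_ix_i^j$. Then $m_1=\theta$, and $\sqrt n(m_j-(\theta)_j)$ is a fixed linear combination of $Y_2,\ldots,Y_j$. We have
$$
KY_k(p)=\sqrt n\;\dE\,\ell_k\Big(\sum_ix_i\bM_{i1}\Big).
$$
The $\bM_{i1}$ are independent, with moments $(\theta/n)_j/(\theta)_j$. Their cumulants are therefore $\rho_j/n+O(n^{-2})$, where $\rho_1=1$. So the $j$-th cumulant of $\sum_ix_i\bM_{i1}$ is $(\rho_j+O(1/n))m_j$. It follows that
$$
KY_k=\sqrt n\,F(m_1,\ldots,m_k)+O(n^{-1/2})\quad\text{in $L^2(\nu_n)$,}
$$
where $F$ is the polynomial expressing the mean of $\ell_k$ in terms of cumulants $\rho_jm_j$. At $m_j=(\theta)_j$ these are the cumulants $\theta(j-1)!$ of the Gamma law, so $F$ vanishes there. Linearizing at this point,
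$$
KY_k=\sum_{l=2}^kc_{kl}Y_l+O(n^{-1/2})
$$
with constants $c_{kl}$ independent of $n$. The variable $m_k$ enters $F$ only through $\rho_km_k$ times the leading coefficient of $\ell_k$, whence $c_{kk}=\rho_k$. For $l<k$, self--adjointness gives $c_{kl}=\lim\langle KY_k,Y_l\rangle=\lim\langle Y_k,KY_l\rangle=0$.
\end{proof}

\begin{lem}[Mixing]\label{le:mix}
For each $k\geq2$, $Y_k(\kappa)-Y_k(u\bM^T)\to0$ in probability.
\end{lem}

\begin{proof}
We use the following consequence of \cite[th.~1]{BCS2}. Let $(p_{ij})$ be deterministic $n\times n$ Markov matrices such that
\begin{itemize}
\item $-\frac1n\sum_{i,j}p_{ij}\log p_{ij}$ stays in a compact subset of $(0,\infty)$;
\item $\limsup_n\frac1n\#\{(i,j):p_{ij}>1-\eps\}\to0$ as $\eps\to0$;
\item $\max_i\sum_jp_{ij}\log^2p_{ij}=o(\log n)$.
\end{itemize}
Permute the entries within each row independently and uniformly. Then with probability tending to one, the resulting chain has worst case mixing time $O(\log n)$.

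We apply this conditionally on the ranked rows of $\bM$. By passing to subsequences, it is enough to check the hypotheses in probability. The first two follow from the law of large numbers, since $n$ times the density of an entry tends to $\theta x^{-1}(1-x)^{\theta-1}$.

For the third, write a row as $\omega=X/S$, where the $X_j$ are i.i.d.\ Gamma of shape $\theta/n$ and their sum $S$ is independent of $\omega$. For $\delta\leq1$ we have $\dE\exp(X_j1_{X_j\leq\delta}/\delta)\leq1+C/n$. Conditioning on $S\in[1/2,1]$ gives
$$
\dP\Big(\sum_j\omega_j1_{\omega_j\leq\delta}>\sqrt\delta\Big)
\leq C\,\dP\Big(\sum_jX_j1_{X_j\leq\delta}>\sqrt\delta/2\Big)\leq C'e^{-1/(2\sqrt\delta)}.
$$
Take a union bound over the rows and the dyadic $\delta\leq\log^{-4}n$. With probability tending to one, $\max_i\sum_j\bM_{ij}\log^2\bM_{ij}=O((\log\log n)^2)$.

By submultiplicativity, $\|u\bM^T-\kappa\|_1\leq e^{-c\log^2n}$ with probability tending to one. The lemma follows, as the Lipschitz constant of $Y_k$ is polynomial in $n$.
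\end{proof}

We recall the urn description of averaged walks. Run walks one after the other with transition matrix $\bM$, and average over $\bM$. Consider a step from a state which has already been left $l$ times. With probability $\theta/(\theta+l)$ it is \emph{fresh}, meaning that it goes to an independent uniform state. Otherwise it repeats one of those $l$ steps.

The \emph{graph} of a family of paths consists of the visited states and the distinct directed edges used. Connectedness ignores orientations. A connected graph is a \emph{tree} if it has fewer edges than vertices.

\begin{lem}[Counting paths]\label{le:paths}
Fix $R\geq1$. Assign to each step of each of $R$ paths of length $T$, in advance, one member of a family of independent copies of $\bM$. Define the weight of the paths as the product of the corresponding entries. The sum of the mean weights is $O(nT^{2R})$ over the families with connected graph, and $O(T^{2R})$ over those whose graph is connected and not a tree.
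\end{lem}

\begin{proof}
The sum is $n^R$ times a probability for $R$ averaged walks with independent uniform starting points, generated with one set of urns for each copy. Call \emph{collision} a starting point or a fresh step which falls on a state already visited. Each of the $R(T+1)$ draws is a collision with conditional probability at most $R(T+1)/n$. So there are at least $c$ collisions with probability at most $(R^2(T+1)^2/n)^c$.

With $f$ fresh steps and $c$ collisions, the graph has $R+f-c$ vertices and at most $f$ edges. If it is connected then $c\geq R-1$. If moreover it is not a tree then $c\geq R$.
\end{proof}

\begin{proof}[Proof of theorem \ref{th:clt}]
By lemma \ref{le:mix}, it suffices to compute the limiting cumulants of the $Y_k(u\bM^T)$. Up to an additive constant, $\sqrt nY_k$ is a fixed linear combination of the functions $S_j(p)=\sum_i(np_i)^j$. Call \emph{bundle} a $j$-tuple $b$ of paths of length $T$ with a common endpoint, and let $w(b)$ be the product of the entries of $\bM$ along them. Then
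$$
S_j(u\bM^T)=\sum_bw(b).
$$
The joint cumulant of $w(b_1),\ldots,w(b_m)$ vanishes if the graph of the union is disconnected, because the rows are independent. In general it is a fixed linear combination of products of moments, and each product is a mean weight as in lemma \ref{le:paths}. Hence the joint cumulants of order $m$ of the $Y_k(u\bM^T)$ are $O(n^{1-m/2}T^C)$ for $m\geq2$. They tend to zero for $m\geq3$.

For the first two cumulants, let $(\bM_t)_{t\in\mathbb Z}$ be independent copies of $\bM$, and set $Q_t=u\bM_{t-T+1}\cdots\bM_t$. Then $S_j(Q_t)=\sum_bw_t(b)$, where $w_t$ uses $\bM_{t-T+i}$ at step $i$.

A tree carries a height function, unique up to a constant, which increases by one along each edge. In a bundle whose graph is a tree, each state is thus visited at a single time, and $\dE w(b)=\dE w_0(b)$. Suppose now that the graph of $(b,b')$ is a tree. Let $t_0\in[-T,T]$ be the height of the endpoint of $b'$ minus that of the endpoint of $b$. At the common states, $w_0(b)$ and $w_t(b')$ use the same copy of $\bM$ if $t=t_0$, and different copies otherwise. Therefore
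$$
\Cov(w_0(b),w_t(b'))=1_{t=t_0}\Cov(w(b),w(b')).
$$
Lemma \ref{le:paths} disposes of the connected graphs which are not trees. We obtain
\begin{align*}
\dE Y_k(u\bM^T)&=\dE Y_k(Q_0)+o(1),\\
\Cov(Y_k(u\bM^T),Y_l(u\bM^T))&=\sum_{|t|\leq T}\Cov(Y_k(Q_0),Y_l(Q_t))+o(1).
\end{align*}

Let $P_{-2T}\sim\nu_n$ be independent of the matrices, and let $P_t=P_{t-1}\bM_t$. For a row vector $y$ with $y\one=0$ we have $\dE|y\bM|^2=\bar\rho\,|y|^2$. Thus $\dE|P_t-Q_t|^2\leq(1+\theta)^{-T}$ for $|t|\leq T$. This is smaller than any power of $n$, so we may replace $Q_t$ by $P_t$ above. By lemma \ref{le:nu} the means tend to zero. Since $K$ is a self--adjoint contraction, the same lemma gives
$$
\Cov(Y_k(P_0),Y_l(P_t))=\rho_l^{|t|}\Cov_{\nu_n}(Y_k,Y_l)+O(Tn^{-1/2}).
$$
The sum over $|t|\leq T$ tends to $1_{k=l}\sum_{t\in\mathbb Z}\rho_k^{|t|}=1_{k=l}\,\sigma_k^2$.
\end{proof}

\section{Proofs of theorem \ref{th:sparse} and corollary \ref{co:ext}}\label{se:sparse}

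\begin{lem}[The density has low degree]\label{le:low}
Fix $\theta>1$ and $\eps>0$. From any subsequence one can extract a further one along which, for some $d$ and some fixed polynomial $\Phi$,
$$
\limsup\|L_n-\Phi(Y_2,\ldots,Y_d)\|_{L^1(\nu_n)}\leq2\eps.
$$
\end{lem}

\begin{proof}
\emph{Step 1: replacing $\Delta$ by a fixed symmetric function.} We claim that
\begin{equation}\label{eq:traces}
\dE(\tr\bM^t)^q\leq q!\,t^q\qquad(t,q\geq1).
\end{equation}
Generate $q$ closed walks of length $t$ with the urns. After $l$ of them, at most $lt$ states have been visited. A walk started at any other state can return to it only by a fresh step, which has probability at most $t/n$. Summing over the starting point of the next walk gives a factor at most $(l+1)t$. This proves \eqref{eq:traces}.

Extract a subsequence along which $(\tr\bM^t)_{t\geq1}$ converges in law. By \eqref{eq:traces}, the finite dimensional marginals of the limit have an exponential moment. Polynomials are thus dense in their $L^q$ spaces for $q<\infty$.

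Choose $1<r<\theta$, with conjugate exponent $r^*$. The truncation $\Delta^{[J]}=\sum_{j\leq J}(-1)^je_j$ is a fixed polynomial in $\tr\bM,\ldots,\tr\bM^J$. By lemma \ref{le:ej}, it tends to $\Delta$ in $L^2$ as $J\to\infty$, uniformly in $n$. Let $F=\min(A,\max(0,\Delta^{[J]}))$. Since $\dE\Delta=1$,
$$
\dE\frac{|\Delta-F|}{\Delta}\leq\frac1A+\|\Delta^{-1}\|_r\,\big\|\min(A,|\Delta-\Delta^{[J]}|)\big\|_{r^*}.
$$
By theorem \ref{th:neg}, this is at most $\eps/2$ for all $n$, once $A$ and then $J$ are large. Next approximate the bounded continuous function $F$ of the traces by a polynomial $\Psi$, in $L^{r^*}$ of the limit law. By H\"older's inequality and \eqref{eq:traces}, we can arrange that
$$
\limsup\dE\big[|\Delta-\Psi|/\Delta\big]\leq\eps.
$$
Write $\Psi=\sum_\beta c_\beta s_\beta$, a finite sum with coefficients independent of $n$. Theorem \ref{th:trace} gives
$$
\limsup\Big\|L_n-\sum_\beta c_\beta\sum_{k\geq0}q_{\beta,k}\Big\|_{L^1(\nu_n)}\leq\eps.
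$$

\emph{Step 2: truncating the degree.} If $\beta$ is a partition of $m$, then $(\tr\bM)^m-s_\beta=(1+e_1)^m-s_\beta$ is a non--negative combination of Schur functions. With $z=2^{-1/D}$, \eqref{eq:mass} yields
$$
\sum_{k>D}\int q_{\beta,k}\,d\nu_n
\leq2\sum_{k\geq0}(1-z^k)\,\dE[(\tr\bM)^mh_k]
=2\,\dE\Big[(\tr\bM)^m\Big(\frac1\Delta-\frac1{\Delta_z}\Big)\Big].
$$
The last integrand is at most $(\tr\bM)^m/\Delta$, which is uniformly integrable by theorem \ref{th:neg} and \eqref{eq:traces}. It tends to zero in probability as $D\to\infty$, uniformly in $n$, because $1/\Delta$ is tight and $\|\Delta-\Delta_z\|_2\leq C(1-z)$ by lemma \ref{le:ej}. Hence the left side tends to zero uniformly in $n$. We obtain an integer $d$ and symmetric polynomials $R_n$ of degree at most $d$ such that $\limsup\|L_n-R_n\|_1\leq2\eps$.

\emph{Step 3: compactness.} On $\Lambda_n$, the first $d$ power sums are affine functions of $Y_2,\ldots,Y_d$. Thus $R_n=\Phi_n(Y_2,\ldots,Y_d)$ for polynomials $\Phi_n$ of degree at most $d$. Their coefficients are bounded. Otherwise, divide $\Phi_n$ by its largest coefficient. As $\|R_n\|_1$ is bounded, lemma \ref{le:nu} would then produce a non--zero limiting polynomial vanishing almost surely at $\xi$, which is impossible. Extract a subsequence with $\Phi_n\to\Phi$. By lemma \ref{le:nu} again, $\|\Phi_n(Y)-\Phi(Y)\|_1\to0$.
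\end{proof}

\begin{proof}[Proof of theorem \ref{th:sparse}]
Let $\theta>1$, and let $\Phi$ be as in lemma \ref{le:low}. For $d'\geq d$, integrate $L_n-\Phi(Y)$ against a bounded continuous function of $Y_2,\ldots,Y_{d'}$, and pass to the limit with theorem \ref{th:clt} and lemma \ref{le:nu}. This shows that $\dE|\cL_{d'}(\xi)-\Phi(\xi)|\leq2\eps$. Letting $d'\to\infty$, we get $\dE|\cL_\infty-\Phi(\xi)|\leq2\eps$. Hence for any fixed $d_0$, along the extracted subsequence,
$$
\limsup\int\min(1,|L_n-\cL_{d_0}(Y)|)\,d\nu_n\leq4\eps+\dE|\cL_\infty-\cL_{d_0}(\xi)|.
$$
Since $\eps$ and the initial subsequence are arbitrary, this holds along the full sequence with $\eps=0$. Letting $d_0\to\infty$ proves the stated approximation.

It follows that $L_n$ tends in law to $\cL_\infty$ under $\nu_n$. The limit is positive and has mean one, so Le Cam's first lemma gives mutual contiguity. Moreover
$$
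\dtv(\mu_n,\nu_n)=\int(1-L_n)_+\,d\nu_n\longrightarrow\dE(1-\cL_\infty)_+=\tfrac12\dE|\cL_\infty-1|.
$$
This lies in $(0,1)$ because $\cL_\infty$ is positive and not constant.

Now let $\theta\leq1/2$. The total variation distance is lower semi--continuous for weak convergence. By theorem \ref{th:clt} and lemma \ref{le:nu}, for every $d$,
$$
\liminf_n\dtv(\mu_n,\nu_n)\geq\dtv\Big(\bigotimes_{k=2}^d\mathcal N(0,\sigma_k^2),\ \bigotimes_{k=2}^d\mathcal N(0,1)\Big).
$$
The Hellinger affinity of these two Gaussian laws is $\prod_{k=2}^d(2\sigma_k/(1+\sigma_k^2))^{1/2}=\prod_{k=2}^d(1-\rho_k^2)^{1/4}$. It tends to zero as $d\to\infty$, since $\sum_k\rho_k^2=\infty$. So the right side tends to one.
\end{proof}

\begin{proof}[Proof of corollary \ref{co:ext}]
Use the representation \eqref{eq:gamma} of $\nu_n$. Let $E_n$ be the event that all the $G_i$ lie in $(b_ny,a_n+x]$. The tails of the Gamma law give $\dP(E_n)\to\exp(-e^{-x}-y^\theta)$.

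Given $E_n$, the $G_i$ remain i.i.d., and their law is obtained by removing a set of probability $O(1/n)$. This changes the mean of each $\ell_k(G_i)$ by $o(n^{-1/2})$, and their higher moments by $o(1)$. By \eqref{eq:iid}, the vector $(Y_2,\ldots,Y_d)$ therefore has the same Gaussian limit conditionally on $E_n$.

The variables $L_n$ are uniformly integrable, since they are non--negative and converge in law with their means. By theorem \ref{th:sparse}, they are approximated in $L^1$ by the bounded continuous functions $\min(A,\cL_d(Y))$, for $A$ and $d$ large. Hence $\dE[L_n1_{E_n}]-\dP(E_n)\to0$. Finally $a_n\epsilon_n\to0$ in probability, so $E_n$ differs from the event
$$
\{b_ny<n\theta p_i\leq a_n+x\text{ for all }i\}
$$
by a set of vanishing probability. Uniform integrability concludes the proof.
\end{proof}

{\footnotesize
\begin{thebibliography}{BCGZ22}

\bibitem[AB67]{AB} M.~F. Atiyah and R.~Bott, \emph{A Lefschetz fixed point formula for elliptic complexes I}, Ann. of Math. \textbf{86} (1967).

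\bibitem[BCC12]{BCC} C.~Bordenave, P.~Caputo, and D.~Chafa\"\i, \emph{Circular law theorem for random Markov matrices}, Probab. Theory Related Fields \textbf{152} (2012).

\bibitem[BCC14]{BCC2} C.~Bordenave, P.~Caputo, and D.~Chafa\"\i, \emph{Spectrum of Markov generators on sparse random graphs}, Comm. Pure Appl. Math. \textbf{67} (2014).

\bibitem[BCGZ22]{BCG} C.~Bordenave, D.~Chafa\"\i, and D.~Garc\'\i a-Zelada, \emph{Convergence of the spectral radius of a random matrix through its characteristic polynomial}, Probab. Theory Related Fields \textbf{182} (2022).

\bibitem[BCS18]{BCS1} C.~Bordenave, P.~Caputo, and J.~Salez, \emph{Random walk on sparse random digraphs}, Probab. Theory Related Fields \textbf{170} (2018).

\bibitem[BCS19]{BCS2} C.~Bordenave, P.~Caputo, and J.~Salez, \emph{Cutoff at the ``entropic time'' for sparse Markov chains}, Probab. Theory Related Fields \textbf{173} (2019).

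\bibitem[BS87]{BS} A.~Broder and E.~Shamir, \emph{On the second eigenvalue of random regular graphs}, Proc. 28th FOCS (1987).

\bibitem[CdHR25]{CHR} J.~Calvert, F.~den Hollander, and D.~Randall, \emph{On the principal eigenvectors of random Markov matrices}, arXiv:2505.01608.

\bibitem[Cha10]{C} D.~Chafa\"\i, \emph{The Dirichlet Markov Ensemble}, J. Multivariate Anal. \textbf{101} (2010), arXiv:0709.4678.

\bibitem[CL94]{CL} J.-F. Chamayou and G.~Letac, \emph{A transient random walk on stochastic matrices with Dirichlet distributions}, Ann. Probab. \textbf{22} (1994).

\bibitem[CP20]{CP} X.~S. Cai and G.~Perarnau, \emph{Minimum stationary values of sparse random directed graphs}, arXiv preprint (2020).

\bibitem[CQ20]{CQ} P.~Caputo and M.~Quattropani, \emph{Stationary distribution and cover time of sparse directed configuration models}, Probab. Theory Related Fields \textbf{178} (2020).

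\bibitem[DKS08]{DKS} P.~Diaconis, K.~Khare, and L.~Saloff-Coste, \emph{Gibbs sampling, exponential families and orthogonal polynomials}, Statist. Sci. \textbf{23} (2008).

\bibitem[Hor09]{H} M.~Horvat, \emph{The ensemble of random Markov matrices}, J. Stat. Mech. (2009), P07005.

\bibitem[LWK94]{LWK} J.~S. Liu, W.~H. Wong, and A.~Kong, \emph{Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes}, Biometrika \textbf{81} (1994).

\bibitem[Rue76]{R} D.~Ruelle, \emph{Zeta-functions for expanding maps and Anosov flows}, Invent. Math. \textbf{34} (1976).

\bibitem[Sab06]{S1} C.~Sabot, \emph{Markov chains in a Dirichlet environment and hypergeometric integrals}, C. R. Math. Acad. Sci. Paris \textbf{342} (2006).

\bibitem[Sab11]{S2} C.~Sabot, \emph{Random walks in random Dirichlet environment are transient in dimension $d\geq3$}, Probab. Theory Related Fields \textbf{151} (2011).

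\bibitem[Set94]{Se} J.~Sethuraman, \emph{A constructive definition of Dirichlet priors}, Statist. Sinica \textbf{4} (1994).

\bibitem[ST11]{ST} C.~Sabot and L.~Tournier, \emph{Reversed Dirichlet environment and directional transience of random walks in Dirichlet environment}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{47} (2011).

\end{thebibliography}
}

\end{document}
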